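# Implicit Bias of Gradient Descent for Regression with Deep Wide ReLU Networks: Hessian Splines and the Limits of Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

We describe in function space the implicit bias of gradient descent for wide ReLU networks of any depth and input dimension, under the standard parametrization. Let $s(x)$ be the root mean square activation of the first layer at initialization, which is a convex function of the input. With two or more hidden layers, the trained network is close to the polyharmonic spline of order $(d+1)/2$ for the Riemannian metric $\nabla^2s/s$. For arbitrary labels and inputs with fill distance $h$, the relative error is $O(h^\gamma)$ for every $\gamma<1/2$. The description extends to the training trajectory, where depth only rescales time. We then ask which biases an initialization can implement. With one hidden layer, every univariate curvature penalty is available. With more layers, a symmetric initialization acts only through its covariance, and no initialization can concentrate the flexibility of the network at two separate locations. This has a statistical cost. On one regression problem with $M$ samples, a suitably initialized shallow network has risk $O(1/M)$, whereas a deep network has risk $\Omega(1/\log M)$ for every first-layer initialization and stopping time.

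## 1 Introduction

An overparametrized network can fit its training data in many ways, and its predictions depend on which fit the optimizer selects. For wide ReLU networks with one hidden layer, Jin and Montúfar (2023) identified this selection. In one dimension it minimizes $\int (g'')^2/\zeta$, where $\zeta$ is computed from the initialization distribution. They showed that any integrable positive $\zeta$ can be implemented, and proposed adapting it to the data. They left open whether the bias of a deep network has an explicit form, either when all layers are trained or when only the output layer is.

The tangent kernel of a deep network is given by a recursion (Jacot et al., 2018). For Gaussian initialization, its reproducing kernel Hilbert space (RKHS) on the sphere is a Sobolev space (Chen and Xu, 2021; Bietti and Bach, 2021). This determines the norm only up to equivalence. All smooth positive weights and all Riemannian metrics give equivalent norms, so equivalence identifies neither the trained function nor the role of the initialization.

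We answer both open questions up to terms of lower order. The answer also shows that the control offered by the initialization is largely a property of shallow networks.

Section 2 fixes the setting, and Section 3 states and discusses the results. Section 4 takes the infinite width limit. Section 5 derives the function space description, and Section 6 derives the restrictions on initialization. Technical proofs are in the appendices.

## 2 Notation and Problem Setup

The network has $L$ hidden layers of width $n$:
$$h^{(0)}=x\in\mathbb R^d,\qquad h^{(l)}=[W^{(l)}h^{(l-1)}+b^{(l)}]_+,\qquad f(x,\theta)=W^{(L+1)}h^{(L)}+b^{(L+1)}.$$
The weight-bias pairs $\omega=(W,B)$ of the first layer are sampled independently from a distribution $\mu$ with finite second moments. The other weights are independent $\mathcal N(0,2/n)$, and the other biases start at zero. To make the initial output zero, we take the difference of two identically initialized copies, divided by $\sqrt2$ (Zhang et al., 2020). All parameters are trained by gradient descent with step size $\eta/n$ on $\frac1{2M}\sum_{j=1}^M(f(x_j,\theta)-y_j)^2$.

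Write $\tilde x=(x,1)$ and $\Phi(x)=[\omega\cdot\tilde x]_+\in L^2(\mu)$. Define
$$\Theta_1(x,y)=\langle\Phi(x),\Phi(y)\rangle,\qquad s(x)=\|\Phi(x)\|,\qquad \rho(x,y)=\frac{\Theta_1(x,y)}{s(x)s(y)},$$
$$\Sigma(x)=\mathbb E\big[\omega\omega^\top\mathbf 1\{\omega\cdot\tilde x>0\}\big].$$
The function $s$ is convex, being the $L^2$ norm of nonnegative convex functions.

The inputs lie in a bounded open convex set $\Omega$, whose closure lies in an open ball $U$ centered at the origin.

**Assumption A.**

1. On the hyperplanes meeting $U$, the image of $|W|^2\,d\mu$ under $\omega\mapsto(V,c)=(W,-B)/|W|$ has a bounded density $\zeta(V,c)$.
2. The function $s$ is smooth on $U$.
3. The first layer represents affine functions: $\mathbb E[e(\omega)\Phi(x)]=\tilde x$ on $U$ for some $e\in L^2(\mu;\mathbb R^{d+1})$.

Here $\zeta$ is the function of Jin and Montúfar. Suppose that $\mu$ is *symmetric*, meaning that $\omega$ and $-\omega$ have the same law, with invertible covariance $\Sigma_0$. Then $s^2=\tilde x^\top\Sigma_0\tilde x/2$, and we can take $e=2\Sigma_0^{-1}\omega$. Hence Assumption A covers their Gaussian, uniform and spherical initializations. It also covers Gaussians with nonzero mean.

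We write $\|\cdot\|_r$ for the $H^r(\Omega)$ norm when $r\ge0$, and $\|u\|_X^2=\frac1M\sum_ju(x_j)^2$. We regard $U$ as a subset of a large torus $\mathbb T$. The dual of $H^r(\Omega)$ is the space $H^{-r}_{\bar\Omega}$ of distributions in $H^{-r}(\mathbb T)$ supported in $\bar\Omega$, with norm $\|\cdot\|_{-r}$. For a kernel $K$ we put $K(\lambda,\nu)=\iint K\,d\lambda\,d\nu$ and $K[\lambda]=K(\lambda,\lambda)$.

Given a quadratic energy $\mathcal E$, its *spline trajectory* is steepest descent of the training error with respect to $\mathcal E$:
$$g_0=0,\qquad g_{t+1}=\arg\min_g\ \tfrac12\mathcal E(g-g_t)+\frac\eta M\sum_j(g_t(x_j)-y_j)\,g(x_j).$$
For small $\eta$, its limit $g_\infty$ solves
$$\min_g\ \mathcal E(g)\quad\text{subject to}\quad g(x_j)=y_j,\quad j=1,\dots,M. \tag{1}$$

The inputs are *$(h,a)$-dense* if every closed ball of radius $h$ centered in $\Omega$ contains at least $aMh^d$ of them. Independent samples from a density bounded below have this property with high probability, for fixed $a$ and $h\asymp(\log M/M)^{1/d}$. Inputs are distinct except in Theorem 3, but we assume no lower bound on their separation.

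## 3 Main Results

### 3.1 Univariate Regression

For $d=1$, define
$$\bar\zeta(x)=\sqrt{\det\Sigma(x)}.$$
Under Assumption A, this equals $\sqrt{s^3s''}$.

**Theorem 1 (Implicit bias of deep networks, univariate case).** *Let $d=1$ and $L\ge2$, and suppose Assumption A holds. Put $m=1$ and*
$$\mathcal E(g)=\int_\Omega\Big(\frac{\pi}{L(L-1)}\,\frac{g'(x)^2}{\bar\zeta(x)}+g(x)^2\Big)dx. \tag{2}$$
*For every $\gamma\in(0,1/2)$ and $a>0$ there are $C,\ell_0,\eta_0>0$, independent of the data, with the following properties.*

*(a) The limiting tangent kernel $\Theta$ has RKHS $H^m(\Omega)$, and*
$$\big|\,\|g\|_\Theta^2-\mathcal E(g)\big|\le C\|g\|_m\|g\|_{m-\gamma}.$$

*(b) Let the inputs be $(h,a)$-dense and the labels arbitrary. Let $\eta\le\eta_0$ and $t\in\mathbb N\cup\{\infty\}$, and suppose that $\ell:=h+(\eta t)^{-1/(2m)}\le\ell_0$. As $n\to\infty$, the output $f(x,\theta_t)$ converges in probability, for each $x$, to a function $f_t(x)$ satisfying*
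$$\|f_t-g_t\|_m+\ell^{-m}\|f_t-g_t\|_0\le C\ell^\gamma\|g_t\|_m. \tag{3}$$
*For $t=\infty$ it suffices that every point of $\Omega$ is within distance $h$ of an input.*

A deep network therefore penalizes slope instead of curvature, with weight $1/\bar\zeta$. Unlike the shallow weight, this one is severely constrained.

**Theorem 2 (Slope penalties that can be implemented).**

*(a) If $\mu$ is symmetric and satisfies Assumption A, then $\bar\zeta$ is the constant $\frac12\sqrt{\det\Sigma_0}$.*

*(b) For every $\mu$ and all $x_1<x_2<x_3<x_4<x_5$,*
$$\min\{\bar\zeta(x_2),\bar\zeta(x_4)\}\le\sqrt3\,\max\{\bar\zeta(x_1),\bar\zeta(x_3),\bar\zeta(x_5)\}.$$

*(c) Every smooth positive function on $\bar U$ that is first nonincreasing and then nondecreasing equals $\bar\zeta$ for some $\mu$ satisfying Assumption A.*

Part (b) says that $\bar\zeta$ cannot have two pronounced interior peaks. The next theorem turns this obstruction into a finite sample bound that needs no regularity of $\mu$.

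**Theorem 3 (No initialization adapts a deep network to two locations).** *Let $N$ be a sufficiently large multiple of $3$. Let the inputs be $1/N,2/N,\dots,1$, each repeated $M/N$ times. Let $f^*$ equal $H>0$ at $1/3$ and $2/3$, and vanish at the other inputs. The labels are $f^*(x_j)$ plus independent centered noise of variance $v^2>0$. Let $f_t$ be the infinite width output, with $\eta$ at most the reciprocal of the largest eigenvalue of $\frac1M(\Theta(x_i,x_j))_{ij}$.*

*(a) For $L=1$, there is a $\mu$ such that $\mathbb E\|f_t-f^*\|_X^2\le9v^2/M$ for all large $t$.*

*(b) For $L\ge2$, there is a $c_L>0$ depending only on $L$ such that, for every $\mu$, $\eta$ and $t$,*
$$\mathbb E\|f_t-f^*\|_X^2\ \ge\ c_L\min\Big\{\|f^*\|_X^2,\ \frac{v^2N}{M\log N}\Big\}.$$

In (b), the initialization and stopping time may be chosen with full knowledge of $f^*$, $N$, $M$ and $v$. For $M=N$ and $\|f^*\|_X=v=1$, the two bounds are $9/M$ and $c_L/\log M$.

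### 3.2 Multivariate Regression

Define
$$G(x)=\frac{\nabla^2s(x)}{s(x)},\qquad C_d=2^d\pi^{(d-1)/2}\,\Gamma\Big(\frac{d+1}2\Big).$$
Under Assumption A, $G$ is a Riemannian metric on $U$ (Appendix B). Extend $G$ and $s>0$ smoothly from a neighborhood of $\bar\Omega$ to $\mathbb T$, in any way. Let $\Delta_G$ be the Laplace–Beltrami operator. For a function given only on $\Omega$, an energy on $\mathbb T$ means its minimum over all extensions.

**Theorem 4 (Implicit bias of deep networks, multivariate case).** *Let $d\ge1$ and $L\ge2$, and suppose Assumption A holds. Then the conclusions of Theorem 1 hold with $m=(d+1)/2$ and*
$$\mathcal E(g)=\frac{2\pi}{C_d\,L(L-1)}\int_{\mathbb T}\Big|(1-\Delta_G)^{(d+1)/4}\,\frac gs\Big|^2d\mathrm{vol}_G. \tag{4}$$

Depth enters (4) only through a constant factor, so the spline (1) does not depend on it. To describe the local strength of the penalty, put
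$$\sigma_k(x,\xi)=s(x)^2\det G(x)^{-1/2}\,\big(\xi^\top G(x)^{-1}\xi\big)^{-(d+k)/2}.$$
The cost in (4) of a high frequency $\xi$ near $x$ is proportional to $1/\sigma_1(x,\xi)$.

**Corollary 5 (Closed form and rigidity).**

*(a) Suppose in addition that $\mu$ is symmetric, and put $p(x)=\Sigma_0^{1/2}\tilde x/|\Sigma_0^{1/2}\tilde x|$. Then (3) holds at $t=\infty$ with $g_\infty$ the unique interpolant of the form*
$$g_\infty(x)=|\Sigma_0^{1/2}\tilde x|\sum_j\lambda_j\big(2-|p(x)-p(x_j)|\big).$$

*(b) Let $d\ge2$. If the penalty is isotropic on $\Omega$, that is, $\sigma_1(x,\xi)=w(x)|\xi|^{-d-1}$, then $w(x)=(A|x-x_0|^2+A')^{3/2}$ for some $A>0$, $A'\in\mathbb R$ and $x_0\in\mathbb R^d$.*

If the hidden layers are frozen, the bias remains a curvature penalty.

**Theorem 6 (Training only the output layer).** *Let $L\ge2$, suppose Assumption A holds with $\zeta$ smooth, and train only the output weights. With $V=\xi/|\xi|$, put*
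$$\sigma(x,\xi)=(2\pi)^{d-1}\,\frac{\zeta(V,V\cdot x)+\zeta(-V,-V\cdot x)}{|\xi|^{d+3}}+\frac{(L-1)(d+1)C_d}{\pi}\,\sigma_3(x,\xi). \tag{5}$$
*Let $P$ be any elliptic classical pseudodifferential operator on $\mathbb T$ with principal symbol $\sigma^{-1/2}$ near $\bar\Omega$. Then the conclusions of Theorem 1 hold with $m=(d+3)/2$ and $\mathcal E(g)=\int_{\mathbb T}(|Pg|^2+g^2)$.*

For $d=1$, the leading part of this energy is $\int(g'')^2/\zeta_L$, where
$$\zeta_L=\zeta_1+\frac4\pi(L-1)\,s^{1/2}(s'')^{3/2}$$
and $\zeta_1$ is the shallow weight. For a centered Gaussian $\mu$, the formula of Jin and Montúfar for $\zeta_1$ gives $\zeta_L=L\zeta_1$. For any symmetric $\mu$, each additional layer therefore adds one copy of the Gaussian weight with the same covariance.

### 3.3 Discussion of the Main Results

**Interpretation.** A unit in the second layer receives a Gaussian preactivation. The joint law of its value and gradient at $x$ is determined by $\Sigma(x)$, which is the second order Taylor data of $s^2$. This is all that the upper layers retain of $\mu$ at small scales. The shallow weight $\zeta$ measures the units whose breakpoints are *at* $x$. The deep weight is computed from all units that are *active* at $x$, and each of them is active on a half-space. This is why the deep weight is hard to localize.

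**Size of the error.** We always have $\|g_t\|_m\le C\sqrt{\eta t}\,\|y\|_X$. If the inputs are also separated by a constant multiple of $h$, interpolation by disjoint bumps gives $\|g_t\|_m\le C\|g_\infty\|_m\le Ch^{-m}\|y\|_X$. Then (3) yields
$$\|f_t-g_t\|_{L^2(\Omega)}\le C\ell^\gamma\|y\|_X.$$
So the spline describes the network between the data points even when the labels are pure noise.

**Strategy of the proof.** Near the diagonal, the deep kernel is a smooth function minus a multiple of the $G$-distance. We show that the remainder is smoother by one order. This needs care, because $\zeta$ is only bounded and the remainder need not have many derivatives. We then show that such a remainder changes the whole trajectory by a small relative amount. Theorems 2 and 3 use a separate argument, which expresses $\det\Sigma$ as an integral over pairs of units.

**Related works.** Explicit descriptions for one hidden layer are due to Williams et al. (2019) and Jin and Montúfar (2023). Bach (2023) developed the connection with multivariate splines, and Liang and Montúfar (2024) treated mirror flow. Sahs et al. (2022) also suggested adapting breakpoints to the data. Lai et al. (2023) showed that the two-layer NTK interpolant of equally spaced univariate data is close to the linear interpolant.

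For deep kernels, Geifman et al. (2020), Chen and Xu (2021) and Bietti and Bach (2021) determine the RKHS up to equivalence, and Li et al. (2024) give eigenvalue rates on general domains. Endpoint expansions like Lemma 8 come from this line of work. Metrics induced by random networks were studied by Zavatone-Veth et al. (2023).

The principle that interpolation at dense points depends only on high frequencies comes from kriging (Stein, 1999; Kirchner and Bolin, 2022). Proposition 11 is a quantitative version for arbitrary labels and gradient descent trajectories. Its boundary estimate adapts a method of Savaré (1998).

## 4 Wide Networks and the Infinite Width Limit

Let
$$\kappa_0(\cos\varphi)=1-\frac\varphi\pi,\qquad \kappa_1(\cos\varphi)=\cos\varphi+\frac{\sin\varphi-\varphi\cos\varphi}\pi.$$
Starting from $\rho_1=T_1=\rho$, define
$$\rho_{l+1}=\kappa_1(\rho_l),\qquad T_{l+1}=T_l\,\kappa_0(\rho_l)+\rho_{l+1},\qquad \Theta(x,y)=s(x)s(y)\,T_L(\rho(x,y)).$$
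We set $\Theta=0$ where $s(x)s(y)=0$. If only the output layer is trained, replace $T_L$ by $\rho_L$. With $\Theta_X=\frac1M(\Theta(x_i,x_j))_{ij}$, let
$$f_t(x)=\frac\eta M\sum_j\Theta(x,x_j)\Big[\sum_{k<t}(I-\eta\Theta_X)^ky\Big]_j. \tag{6}$$
The spline trajectory of $\mathcal E$ is given by (6) with the reproducing kernel of $\mathcal E$ in place of $\Theta$.

**Proposition 7 (Infinite width limit).** *Let $\mu$ have finite second moments, and let $\eta\|\Theta_X\|\le1$. Then $f(x,\theta_t)\to f_t(x)$ in probability for every $x$ and finite $t$. If $\Theta_X$ is invertible, then with probability tending to one the parameters converge to a zero of the training error, and the statement also holds for $t=\infty$.*

This is the usual linearization argument (Jacot et al., 2018; Arora et al., 2019). Appendix A gives it in our parametrization.

**Lemma 8.** *For $L\ge2$, the functions $T_L$ and $\rho_L$ are power series in $\rho$ with nonnegative coefficients, positive in all even degrees. With $\rho=1-\tau^2/2$ and $\tau\ge0$, both extend analytically to a neighborhood of $\tau=0$, and*
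$$T_L=L-\frac{L(L-1)}{2\pi}\tau+O(\tau^2),\qquad \rho_L=\rho+\frac{L-1}{3\pi}\tau^3+O(\tau^4).$$

*Proof.* We have $\kappa_1'=\kappa_0=\frac12+\frac1\pi\arcsin$ and $\kappa_1(0)=1/\pi$. So both series have nonnegative coefficients, and the even coefficients of $\kappa_1$ are positive. Coefficientwise, $T_L\ge\rho_L\ge2^{2-L}\kappa_1$.

Write $\rho_l=\cos\varphi_l$, so that $\varphi_1=2\arcsin(\tau/2)$. The function $1-\kappa_1(\cos\varphi)$ is $\varphi^2/2$ times an analytic function equal to $1$ at zero. Hence $\varphi_{l+1}=\varphi_l+O(\varphi_l^2)$ is analytic in $\varphi_l$. The expansions follow from $T_{l+1}=T_l(1-\tau/\pi)+1+O(\tau^2)$ and $\rho_{l+1}=\rho_l+\tau^3/(3\pi)+O(\tau^4)$. ∎

## 5 Implicit Bias in Function Space

**Definition 9.** Let $m>d/2$. Let $K$ be a real self-adjoint classical pseudodifferential operator of order $-2m$ on $\mathbb T$, with $K[\lambda]\ge c\|\lambda\|_{-m}^2$. We identify $K$ with its kernel. A positive semidefinite kernel $\Theta$ on $\bar\Omega$ is *modeled on $K$* if the following two conditions hold.

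1. For finitely supported measures on $\bar\Omega$, the difference $E=\Theta-K$ satisfies
$$|E(\lambda,\nu)|\le C\|\lambda\|_{-m-1/2}\|\nu\|_{-m-1/2}. \tag{7}$$
2. The continuous extension of $\Theta[\cdot]$ to $H^{-m}_{\bar\Omega}$ vanishes only at zero.

This property depends only on the principal symbol of $K$ near $\bar\Omega$, which we call the *symbol of $\Theta$*.

**Proposition 10 (Symbols of deep kernels).** *Suppose Assumption A holds.*

*(a) Let $\Psi$ be a power series with summable nonnegative coefficients, positive in all even degrees. Suppose that $\Psi(1-\tau^2/2)=\Psi(1)-c\tau+O(\tau^2)$ extends analytically to $\tau=0$, with $c>0$. Then $s(x)s(y)\Psi(\rho(x,y))$ has symbol $cC_d\sigma_1$. The same holds if $\Phi(x)$ is replaced by an invertible linear image of $\tilde x$.*

*(b) If $\zeta$ is smooth and $L\ge2$, then $s(x)s(y)\rho_L(x,y)$ has symbol (5).*

**Proposition 11 (The symbol determines the trajectory).** *Let $\Theta$ and $\Theta'$ be modeled on the same $K$. Then conclusion (a) and estimate (3) of Theorem 1 hold, with $\mathcal E=\|\cdot\|^2_{\Theta'}$ and with $f_t,g_t$ given by (6) for $\Theta,\Theta'$.*

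The proofs are in Appendices B and C.

*Proof of Theorems 1, 4 and 6.* By Lemma 8 and Proposition 10(a), $\Theta$ has symbol $A\sigma_1$, where $A=C_dL(L-1)/(2\pi)$. Acting on Lebesgue densities, the reproducing kernel of (4) is the operator
$$K=A\,s\,(1-\Delta_G)^{-(d+1)/2}\,s\,(\det G)^{-1/2}.$$
Powers of a positive elliptic operator on a closed manifold are classical, with the corresponding power of the principal symbol (Seeley, 1967). So $K$ also has symbol $A\sigma_1$. Condition 2 of Definition 9 makes $\Theta_X$ invertible. Propositions 7 and 11 now give Theorem 4.

For $d=1$ we have $A\sigma_1=A\bar\zeta/\xi^2$, with $A=L(L-1)/\pi$. The reproducing kernel of (2) is the Neumann Green function of $1-\partial_x(A\bar\zeta)^{-1}\partial_x$ on $\Omega$. It differs from the Green function on $\mathbb T$ by a kernel that solves the homogeneous equation in each variable, and is therefore smooth. So it has the same symbol, and Theorem 1 follows.

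Theorem 6 follows from Proposition 10(b), taking for $K$ the reproducing kernel of the stated energy, whose principal symbol is $\sigma$. ∎

*Proof of Corollary 5.* For (a), apply Proposition 10(a) to the linear features $(\Sigma_0/2)^{1/2}\tilde x$, which have the same $s$ and $G$ as $\Phi$. Take for $\Psi$ the appropriate multiple of $2-\sqrt{2-2\rho}$, and apply Proposition 11.

For (b), isotropy means that $\nabla^2s=\alpha(x)I$. For $j\ne i$ we get $\partial_i\alpha=\partial_j(\partial_i\partial_js)=0$. Hence $\alpha$ is constant and $s$ is quadratic. The definition of $\sigma_1$ gives $w=\sqrt\alpha\,s^{3/2}$. ∎

## 6 Restrictions on the Bias Induced by Initialization

Here $d=1$. A unit $\omega=(W,B)$ is *increasing* if $W>0$ and *decreasing* if $W<0$, and its breakpoint is $c=-B/W$. For any set $S$ of units,
$$\det\int_S\omega\omega^\top d\mu=\frac12\iint_{S\times S}(WB'-W'B)^2\,d\mu\,d\mu. \tag{8}$$
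When both weights are nonzero, $|WB'-W'B|=|WW'|\,|c-c'|$.

*Proof of Theorem 2.* (a) Symmetry gives $\Sigma(x)=\Sigma_0/2$.

(b) Let $Z$ be the maximum on the right side. Let $S_1$ and $S_3$ be the increasing units with breakpoints in $[x_1,x_2)$ and $[x_3,x_4)$. Let $S_2$ and $S_4$ be the decreasing units with breakpoints in $(x_2,x_3]$ and $(x_4,x_5]$. Put
$$I_{ij}=\iint_{S_i\times S_j}W^2W'^2(c-c')^2\,d\mu\,d\mu.$$
A pair that is jointly active at $x_2$, but at neither $x_1$ nor $x_3$, has one unit in $S_1$ and one in $S_2$. So (8) gives $\bar\zeta(x_2)^2\le2Z^2+I_{12}$. Likewise, $\bar\zeta(x_4)^2\le2Z^2+I_{34}$.

Ordered breakpoints satisfy $(c_2-c_1)(c_4-c_3)\le(c_3-c_1)(c_4-c_2)$. The units of $S_1\cup S_3$ are active at $x_5$, and those of $S_2\cup S_4$ are active at $x_1$. Therefore
$$I_{12}I_{34}\le I_{13}I_{24}\le\bar\zeta(x_5)^2\,\bar\zeta(x_1)^2\le Z^4.$$
Thus one of $I_{12}$ and $I_{34}$ is at most $Z^2$.

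(c) Let $z$ be the given function, with its minimum at $x_0$. Take two linearly independent units that are positive on $\bar U$. Give them masses such that their second moment matrix $\Sigma_*$ has determinant $z(x_0)^2$.

Solve $q''=z^2/q^3$, with $q$ and $q'$ at $x_0$ matching $(\tilde x^\top\Sigma_*\tilde x)^{1/2}$. The second derivatives then match too. The solution exists and stays positive on $\bar U$, because $q'^2+z^2/q^2$ grows at most exponentially.

We have $(q^2)'''=2(z^2)'/q^2$. Add units with $|W|=1$ and breakpoint density $|(z^2)'|/q^2$, increasing to the right of $x_0$ and decreasing to its left. Taylor's formula gives $s^2=q^2$, and hence $\bar\zeta=z$. Finally, normalize the measure and rescale $\omega$ to preserve $s$. The two initial units represent all affine functions, so Assumption A holds. ∎

For an interval $J$, let $\Sigma_J=\int\omega\omega^\top d\mu$, with the integral taken over the units satisfying $\omega\cdot\tilde x\ge0$ on all of $J$. The following lemma is proved in Appendix D.

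**Lemma 12.** *Let $L\ge2$, let $\mu$ be arbitrary, and let $N\ge3$. Take between $2$ and $N$ points with equal spacing $\Delta$ in the middle half of $J$. The Gram matrix of $\Theta$ on these points is at least $c_L\Delta\sqrt{\det\Sigma_J}/\log N$ times the identity.*

*Proof of Theorem 3.* Let $\mathsf K$ be the Gram matrix on the $N$ grid points, divided by $N$, with eigenvalues $k_i$. Put $F(k)=1-(1-\eta k)^t$ and $u=\mathbb Ef_t$. On the grid, $u=F(\mathsf K)f^*$, and
$$\mathbb E\|f_t-f^*\|_X^2=\|u-f^*\|_X^2+\frac{v^2}M\sum_iF(k_i)^2. \tag{9}$$

(a) Take $W=\pm1$, with breakpoints uniform on the four grid intervals adjacent to $1/3$ and $2/3$. The range of $\mathsf K$ has dimension at most $8$. It contains $f^*$, which is a sum of two second differences of ReLUs. Let $t\to\infty$ in (9).

(b) By continuity we may assume that $T=\eta t$ is finite. We may also assume that $\|u-f^*\|_X^2\le\|f^*\|_X^2/32=H^2/(16N)$. Then $|u-f^*|\le H/4$ on the grid. Since $F(k)^2\le Tk$, we have $\|u\|_\Theta^2\le2TH^2/N$.

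*Step 1: the features turn quickly at both locations.* Let $x\in\{1/3,2/3\}$. By convexity, one of the neighbors $y=x\pm1/N$ satisfies $s(y)\ge s(x)$. Also $s(x)>0$, since $u(x)\ne0$. Let $\varphi\in[0,\pi/2]$ be the angle between $\Phi(x)$ and $\Phi(y)$. Lemma 8 gives $L-T_L(\cos\varphi)\le C_L\sin\varphi$. By the reproducing property,
$$\frac{H^2s(y)^2}4\le|u(x)s(y)-u(y)s(x)|^2\le C_L\|u\|_\Theta^2\,s(x)^2s(y)^2\sin\varphi.$$
Consequently,
$$D_x:=s(x)s(y)\sin\varphi\ge c_LN/T. \tag{10}$$

*Step 2: this propagates to a long interval.* Let $\delta=1/12$ and $N\ge24$. Let $Z$ be the supremum of $\sqrt{\det\Sigma_J}$ over intervals $J\subset[0,1]$ of length $\delta/2$. We have $D_x^2=\frac12\iint\mathcal D^2\,d\mu\,d\mu$, where
$$\mathcal D=[\omega\cdot\tilde x]_+[\omega'\cdot\tilde y]_+-[\omega\cdot\tilde y]_+[\omega'\cdot\tilde x]_+.$$
Only units that are positive at $x$ or $y$ contribute. Each of them is nonnegative on $J_-=[x-\delta,x-\delta/2]$ or on $J_+=[x+\delta/2,x+\delta]$.

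Suppose both units are nonnegative on the same one of these intervals. Then both are nonnegative at whichever of $x,y$ is closer to it. Checking the signs at the other point gives $|\mathcal D|\le|WB'-W'B|/N$.

Otherwise, one unit is increasing and the other is decreasing, and both breakpoints are within $\delta$ of $x$. Between $x$ and $y$, such a unit has size at most $2\delta|W|$ and Lipschitz constant $|W|$. Hence $|\mathcal D|\le|WW'|/N$.

Let $A_x^+$ and $A_x^-$ be the integrals of $W^2$ over the increasing and the decreasing units with breakpoints within $\delta$ of $x$. By (8),
$$N^2D_x^2\le2Z^2+A_x^+A_x^-.$$
The increasing units counted at the two locations are nonnegative on $[3/4,1]$. Breakpoints belonging to different locations are at least $1/6$ apart. So (8) gives $A^+_{1/3}A^+_{2/3}\le36Z^2$. Using $[0,1/4]$ gives $A^-_{1/3}A^-_{2/3}\le36Z^2$ in the same way. Hence $A_x^+A_x^-\le36Z^2$ at one of the two locations, and (10) yields
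$$Z\ge c_LN^2/T.$$

*Step 3: noise is fitted on that interval.* Choose $J$ with $\sqrt{\det\Sigma_J}\ge Z/2$. Its middle half contains at least $cN/\log N$ grid points with spacing $\lceil\log N\rceil/N$. By Lemma 12, their Gram matrix is at least $c_LZ/N$ times the identity. By interlacing, $\mathsf K$ has at least $cN/\log N$ eigenvalues of size at least $c_L/T$. Each of these satisfies $F(k)\ge1-e^{-Tk}\ge c_L'$, and (9) completes the proof. ∎

## 7 Conclusion

Up to terms of lower order, a deep wide ReLU network computes a polyharmonic spline for a metric given by the Hessian of one convex function. The second hidden layer lowers the order of the spline and removes most of the freedom that initialization offers a shallow network. Further layers only rescale time.

As in the work of Jin and Montúfar, these results concern the kernel regime. Our spline description is not exact for a fixed data set. Its constants depend on the dimension, depth and initialization, and we do not claim that the exponent in (3) is optimal. Theorems 2(b) and 3(b), in contrast, are uniform over all first-layer initializations.

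## Appendix A. Proof of Proposition 7

Let $\mathcal J(x,\theta)=n^{-1/2}\nabla_\theta f(x,\theta)$. It suffices to estimate $\mathcal J$ for one copy of the network. Fix $R$ and consider the ball $|\theta-\theta_0|\le R/\sqrt n$. With probability tending to one, all weight matrices after the first have bounded operator norm on this ball, and $|h^{(l)}|\le C\sqrt n$. The blocks of $\mathcal J$ belonging to the first layer and to the biases are then $O(n^{-1/2})$.

Arora et al. (2019, Theorem 3.1) show that the tangent kernel of a bias-free Gaussian ReLU network, on two inputs of norm at most one, converges in probability to its limit. Their rate does not depend on the inputs or their dimension. Apply this conditionally on the first layer, using homogeneity. The inputs $h^{(1)}(x)/\sqrt n$ have inner products converging to $\Theta_1$. Thus $\langle \mathcal J(x,\theta_0),\mathcal J(y,\theta_0)\rangle\to\Theta(x,y)$.

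We claim that $\mathcal J(x,\theta)-\mathcal J(x,\theta_0)=o_p(1)$ uniformly on the ball. Each preactivation vector changes by $O(1)$ in norm. If $s(x)=0$, all activations are $O(1)$ in norm and the claim follows. Otherwise, in each layer $l\ge2$, only $O_p(n^{3/4})$ initial preactivations have modulus below $n^{-1/4}$. So only $O_p(n^{3/4})$ of them change sign.

Conditionally on the hidden weights, the initial vector $\partial f/\partial h^{(l)}$ is Gaussian with covariance at most $CI/n$. The sum of the fourth powers of its entries is therefore $O_p(1/n)$. By Cauchy–Schwarz, its restriction to any $o(n)$ coordinates has norm $o_p(1)$. Downward induction on $l$ shows that the backpropagated vectors change by $o_p(1)$, which proves the claim.

Since $f$ is locally Lipschitz in $\theta$, the same bound controls its increments on the ball. While the iterates stay in the ball, the residual vector thus satisfies
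$$e_{t+1}=(I-\eta\Theta_X)e_t+o_p(1)|e_t|.$$
The increment of $f(x,\theta_t)$ is $-\frac\eta M\Theta(x,X)e_t+o_p(1)|e_t|$, and $\sqrt n\,|\theta_{t+1}-\theta_t|\le C|e_t|$. Taking $R$ large proves the statement for finite $t$. If $\Theta_X$ is invertible, then $e_t$ decays geometrically. One fixed $R$ then contains the whole path, and all the errors are summable. ∎

## Appendix B. Proof of Proposition 10

### B.1 An algebra of kernels

For $r>d/2$ and a scale $0<\ell\le1$, let
$$\|\lambda\|_{-r,\ell}^2=\ell^d\int|\hat\lambda(\xi)|^2(1+\ell^2|\xi|^2)^{-r}d\xi.$$
This is the squared $H^{-r}$ norm after dilation by $1/\ell$. Let $Q,Q'$ be cubes or balls of size comparable to $\ell$. We write $k=O_r(\delta)$ on $Q\times Q'$ if
$$|k(\lambda,\nu)|\le C\delta\,\|\lambda\|_{-r,\ell}\|\nu\|_{-r,\ell}$$
for all finitely supported $\lambda$ on $Q$ and $\nu$ on $Q'$. A smooth kernel with $\ell^{|\alpha|}|\partial^\alpha k|\le C_\alpha\delta$ is $O_r(\delta)$.

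Pointwise products satisfy $O_r(\delta)\,O_r(\delta')=O_r(\delta\delta')$. To see this, rescale to $\ell=1$, and let $\psi_x$ be the reproducing elements of $H^r(\mathbb R^d)$. The two kernels are $\langle\psi_x,S\psi_y\rangle$ and $\langle\psi_x,S'\psi_y\rangle$, where $S,S'$ have norms $O(\delta)$ and $O(\delta')$. Their product is represented by $S\otimes S'$. Moreover,
$$\Big\|\int\psi_x\otimes\psi_x\,d\lambda\Big\|\le C\|\lambda\|_{-r},$$
because the convolution of $(1+|\xi|^2)^{-r}$ with itself is bounded by a multiple of itself. In particular, a sufficiently small kernel can be substituted into a convergent power series.

Call $Q,Q'$ a *Whitney pair* if they are cubes of side $\ell$ that meet $\bar\Omega$ and satisfy $\ell\le\operatorname{dist}(Q,Q')\le12\sqrt d\,\ell$.

**Lemma 13.** *Let $0<\beta<2r-d$, and let $k$ vanish on the diagonal. Suppose that $k=O_r(\ell^\beta)$ uniformly on all sufficiently small Whitney pairs. Suppose also that $k=O_r(1)$ on some product neighborhood of each off-diagonal point of $\bar\Omega^2$. Then, on $\bar\Omega$,*
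$$|k(\lambda,\nu)|\le C\|\lambda\|_{-(d+\beta)/2}\|\nu\|_{-(d+\beta)/2}.$$

*Proof.* For $z\ne0$, write $1=\sum_\ell\chi(z/\ell)$ over dyadic $\ell$, with $\chi$ smooth and supported in $3\sqrt d\le|z|\le12\sqrt d$. The part of $k$ at distance bounded away from the diagonal is handled by a finite partition of unity, since $r>(d+\beta)/2$.

At each small scale, take a smooth partition of unity $(\phi_Q)$ subordinate to boundedly overlapping cubes of side $\ell$. Each $Q$ interacts with boundedly many $Q'$, and these form Whitney pairs. Localization of Sobolev norms gives $\sum_Q\|\phi_Q\lambda\|^2_{-r,\ell}\le C\|\lambda\|^2_{-r,\ell}$. So scale $\ell$ contributes at most $C\ell^\beta\|\lambda\|_{-r,\ell}\|\nu\|_{-r,\ell}$. Conclude by Cauchy–Schwarz and
$$\sum_{\ell\le1}\ell^{d+\beta}(1+\ell^2|\xi|^2)^{-r}\le C(1+|\xi|)^{-d-\beta}.\qquad∎$$

### B.2 Local form of the first layer

Take $r=(d+3)/2$. For $\lambda$ supported in a fixed ball of radius $R$ about the origin,
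$$\int_{\mathbb S^{d-1}}\int_{-R}^R\Big|\int[V\cdot x-c]_+\,d\lambda(x)\Big|^2dc\,dV\le C\|\lambda\|_{-r}^2. \tag{11}$$
Indeed, we may cut off the ReLU smoothly outside $[-2R,2R]$, and its Fourier transform then decays quadratically. Plancherel's theorem in $c$ and polar coordinates bound the left side by
$$C\int|\hat\lambda(\xi)|^2|\xi|^{1-d}(1+|\xi|^2)^{-2}d\xi.$$
For $|\xi|\le1$, the bounded support gives $|\hat\lambda(\xi)|\le C\|\lambda\|_{-r}$. This proves (11).

Let $\mathcal B$ be a ball of radius $O(\ell)$ about $x_0\in\bar\Omega$. On $\mathcal B$, write
$$\Phi=\Lambda+\mathcal R,\qquad \Lambda(x)=(\omega\cdot\tilde x)\,\mathbf 1\{\omega\cdot\tilde x_0>0\}.$$
For each unit, $\mathcal R$ equals $[\pm\omega\cdot\tilde x]_+$, and it vanishes unless the unit's hyperplane meets $\mathcal B$. Rescaling by $\ell$ multiplies squared activations by $\ell^2$ and $dc$ by $\ell$. Since $\zeta$ is bounded, (11) gives
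$$\Big\|\int\mathcal R\,d\lambda\Big\|_{L^2(\mu)}\le C\ell^{3/2}\|\lambda\|_{-r,\ell}. \tag{12}$$
An affine function is a difference of two ReLUs, so the same bound holds for $\Lambda$ restricted to these units. Therefore
$$\Theta_1(x,y)=\tilde x^\top\Sigma(x_0)\tilde y+O_r(\ell^3)\quad\text{on }\mathcal B\times\mathcal B. \tag{13}$$
Setting $y=x$ shows that $s_0(x)^2:=\tilde x^\top\Sigma(x_0)\tilde x$ is the second order Taylor polynomial of $s^2$ at $x_0$. For $d=1$, this gives $\det\Sigma=s^3s''$.

The identity in Assumption A.3 and its derivative give $\mathbb E[e\,\omega^\top\mathbf 1\{\omega\cdot\tilde x_0>0\}]=I$. So $\Sigma(x_0)$ is positive definite. The same identity shows that $\Phi(x)$ and $\Phi(y)$ are not proportional for $x\ne y$. Hence $0\le\rho<1$ off the diagonal.

The map $p_0=\Sigma(x_0)^{1/2}\tilde x/s_0$ is an immersion into the unit sphere. Direct differentiation shows that it induces the metric $\nabla^2s_0/s_0$, which equals $G$ at $x_0$. Thus $G$ is positive definite. Both $s_0/s-1$ and $|p_0(x)-p_0(y)|^2-|x-y|^2_{G(x_0)}$ are smooth and vanish to third order at $x=y=x_0$. Dividing (13) by $s(x)s(y)$ therefore gives, uniformly in $x_0$,
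$$\tau^2:=2(1-\rho(x,y))=|x-y|^2_{G(x_0)}+O_r(\ell^3). \tag{14}$$
On a product of two such balls with arbitrary centers $x_0,y_0$, the decomposition $\Phi=\Lambda+\mathcal R$ and (12) also give
$$\rho(x,y)=\rho(x_0,y_0)+O_r(\ell). \tag{15}$$
For linear features, (14) and (15) follow from Taylor's formula alone.

### B.3 Completion of the proof

(a) On a Whitney pair, $|x-y|_{G(x_0)}/\ell$ and its reciprocal are $O_r(1)$. By (14) and the binomial series,
$$\tau=|x-y|_{G(x)}+O_r(\ell^2).$$
Hence the kernel
$$k=\Psi(\rho)-\Psi(1)+c|x-y|_{G(x)}$$
is $O_r(\ell^2)$ there. Off the diagonal, (15) and the analyticity of $\Psi$ on $(-1,1)$ give the other hypothesis of Lemma 13. With $\beta=2$, that lemma shows that $k$ satisfies (7) for $m=(d+1)/2$. Multiplication by $s(x)s(y)$ preserves (7).

A kernel that is smooth in $x$, and smooth and positively homogeneous in $x-y\ne0$, is locally a classical pseudodifferential kernel. Its principal symbol is its Fourier transform in $x-y$ (Taylor, 2011, Chapter 7). Away from zero, the Fourier transform of $-|z|$ is $C_d|\xi|^{-d-1}$. By a linear change of variables, $-c\,s(x)s(y)|x-y|_{G(x)}$ has principal symbol $cC_d\sigma_1$. Near $\bar\Omega$, it differs from any $K$ with this symbol by an operator of order $-2m-1$. The remaining term $\Psi(1)s(x)s(y)$ is smooth. This proves (7).

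Now suppose that $\Theta[\lambda]=0$ for some $\lambda\in H^{-m}_{\bar\Omega}$. Then $\lambda$ annihilates the RKHS of $\Theta$. By Assumption A.3 and positivity of the even coefficients, this space contains $s(x)\,q(\tilde x/s(x))$ for every even polynomial $q$. The map $x\mapsto\tilde x/s(x)$ is a smooth embedding into an open half-space. Any smooth function on the image of $\bar\Omega$ extends to a smooth even function, which even polynomials approximate together with its derivatives. So $\lambda$ annihilates all smooth functions, and $\lambda=0$.

(b) Split the integral over $c$ that defines $\Theta_1$ at $c=V\cdot x$. This gives
$$\Theta_1(x,y)=\text{smooth}+\int_{\mathbb S^{d-1}}[V\cdot(x-y)]_+^3\,\alpha(V,V\cdot x,V\cdot y)\,dV,$$
where $\alpha(V,b,b')=\int_0^1u(1-u)\,\zeta(V,ub+(1-u)b')\,du$ is smooth. Thus $\Theta_1$ is a classical kernel of order $-d-3$. Since $\alpha(V,b,b)=\zeta(V,b)/6$, and $[z]_+^3/6$ has Fourier transform $\xi^{-4}$ away from zero, its principal symbol is the first term of (5).

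Derivatives of $\Theta_1$ of order $j\ge3$ are $O(|x-y|^{3-j})$. Interpolating between these bounds and the pointwise bound in (13) shows that (13) and (14) hold on Whitney pairs for every $r$. By Lemma 8,
$$\rho_L-\rho-\frac{L-1}{3\pi}|x-y|^3_{G(x)}=O_r(\ell^4)$$
there, and this kernel is smooth off the diagonal. Lemma 13 with $\beta=4$ gives (7) for $m=(d+3)/2$. The Fourier transform of $|z|^3$ is $3(d+1)C_d|\xi|^{-d-3}$, which produces the second term of (5). Strict positivity follows as in (a). ∎

## Appendix C. Proof of Proposition 11

By (7), we have $\Theta[\lambda]\ge c\|\lambda\|_{-m}^2-C\|\lambda\|_{-m-1/2}^2$. Compactness of the Sobolev embedding and strict positivity then give $\Theta[\lambda]\asymp\|\lambda\|^2_{-m}$ on $H^{-m}_{\bar\Omega}$. Thus $\Theta$ and $K$ define isomorphisms $\Theta_\Omega,K_\Omega:H^{-m}_{\bar\Omega}\to H^m(\Omega)$, and both have RKHS $H^m(\Omega)$.

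It suffices to treat $\Theta'=K$ and to prove (3) with $\|f_t\|_m$ on the right side. The general statement follows by the triangle inequality once $\ell_0$ is small.

**Step 1: regularity up to the boundary.** We claim that
$$\|K_\Omega^{-1}F\|_{-m+\gamma}\le C\|F\|_{m+\gamma},\qquad0<\gamma<1/2. \tag{16}$$
Let $F\in H^{m+1}(\Omega)$. The distribution $\lambda=K_\Omega^{-1}F$ minimizes $\mathcal Q(\nu)=K[\nu]-2\langle F,\nu\rangle$ on $H^{-m}_{\bar\Omega}$. For $b\in\Omega$ and $0\le\epsilon\le1/2$, let $\lambda_\epsilon^b$ be its image under $x\mapsto(1-\epsilon)x+\epsilon b$. By convexity, this is again supported in $\bar\Omega$.

For a smooth vector field $Y$, the symmetric part of $\nu\mapsto K\operatorname{div}(Y\nu)$ has order $-2m$, because the symbol of order $1-2m$ is imaginary. Differentiating in $\epsilon$, first for smooth $\lambda$ and then using density, gives $|K[\lambda^b_\epsilon]-K[\lambda]|\le C\epsilon\|\lambda\|^2_{-m}$. Also $|\langle F,\lambda_\epsilon^b-\lambda\rangle|\le C\epsilon\|F\|_{m+1}\|\lambda\|_{-m}$. Therefore
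$$c\|\lambda^b_\epsilon-\lambda\|^2_{-m}\le K[\lambda^b_\epsilon-\lambda]=\mathcal Q(\lambda^b_\epsilon)-\mathcal Q(\lambda)\le C\epsilon\|F\|_m\|F\|_{m+1}.$$
The distributions $\lambda^b_\epsilon$ and $\lambda^{b'}_\epsilon$ are translates of each other by $\epsilon(b-b')$. So this estimate controls all small translations of $\lambda$, and
$$\|\lambda\|_{B^{-m+1/2}_{2,\infty}}\le C\|F\|_m^{1/2}\|F\|_{m+1}^{1/2}.$$
Hence $K_\Omega^{-1}$ maps $(H^m,H^{m+1})_{1/2,1}$ boundedly into $B^{-m+1/2}_{2,\infty}$. Real interpolation with $K_\Omega^{-1}:H^m\to H^{-m}$ proves (16).

By duality, $\|K_\Omega^{-1}g\|_{-m-\gamma}\le C\|g\|_{m-\gamma}$. Conclusion (a) now follows from (7) and the identity
$$\|g\|_K^2-\|g\|_\Theta^2=E(\Theta_\Omega^{-1}g,K_\Omega^{-1}g).$$

**Step 2: smoother functions are fitted early.** We use the sampling inequality of Arcangéli et al. (2007, Theorem 4.1). For $m>d/2$ and a finite set $Y$ with sufficiently small fill distance $h_Y$ in a bounded Lipschitz domain,
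$$\|u\|_0\le C\big(h_Y^m\|u\|_m+h_Y^{d/2}\|u\|_{\ell^2(Y)}\big).$$
Take a maximal family of disjoint balls of radius $h$ centered in $\Omega$. In each, select the input at which $|u|$ is smallest. The selected set has fill distance at most $3h$, so $(h,a)$-density gives
$$\|u\|_0\le C(h^m\|u\|_m+\|u\|_X). \tag{17}$$

Define $\mathcal C$ on the RKHS of $K$ by $\langle\mathcal Cu,u\rangle_K=\|u\|_X^2$. For $z>0$, put
$$u=z(\mathcal C+z)^{-1}F,\qquad \ell_z=h+z^{1/(2m)},\qquad \mathcal N^2=\|u\|_K^2+z^{-1}\|u\|_X^2=\langle F,u\rangle_K.$$
By (17), $\|u\|_0\le C\ell_z^m\mathcal N$. Interpolation then gives $\|u\|_{m-\gamma}\le C\ell_z^\gamma\mathcal N$. By (16), $\mathcal N^2\le C\|F\|_{m+\gamma}\|u\|_{m-\gamma}$. Hence $\mathcal N\le C\ell_z^\gamma\|F\|_{m+\gamma}$, and
$$\|u\|_m+\ell_{|z|}^{-m}\|u\|_0\le C\ell_{|z|}^\gamma\|F\|_{m+\gamma}. \tag{18}$$
By the spectral theorem, the bounds on $\|u\|_K$ and $\|u\|_X$ extend to complex $z$ satisfying $|k+z|\ge c(k+|z|)$ on the spectrum of $\mathcal C$. Therefore (18) does too.

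It also holds at $z=0$, with $u$ the difference between $F$ and its minimum norm interpolant. In that case $u$ vanishes on the inputs and $\|u\|_K^2=\langle F,u\rangle_K$, so only the fill distance is needed.

**Step 3: comparison of the trajectories.** Let
$$\lambda_z=\frac1M\sum_j[(\Theta_X+z)^{-1}y]_j\,\delta_{x_j},\qquad f^z=\Theta\lambda_z,$$
and define $g^z$ in the same way from $K$. The function $K\lambda_z$ is the ridge solution for $K$ with labels $y_j-(E\lambda_z)(x_j)$. Therefore
$$f^z-g^z=z(\mathcal C+z)^{-1}E\lambda_z.$$
By (7), $\|E\lambda_z\|_{m+\gamma}\le C\|\lambda_z\|_{-m}\le C\|f^z\|_\Theta$. So (18) gives
$$\|f^z-g^z\|_m+\ell_{|z|}^{-m}\|f^z-g^z\|_0\le C\ell_{|z|}^\gamma\|f^z\|_\Theta. \tag{19}$$
At $z=0$, this proves the case $t=\infty$.

For finite $t$, put $T=\eta t$. Choose $\eta_0$ so that the diagonals of both kernels are at most $1/(4\eta_0)$, and choose $\ell_0$ so that $t>2$. Let $\Gamma$ be the boundary of the union of the disc $|z|\le1/T$ and the triangle with vertices $0$ and $(-1\pm i)/(2\eta)$. On $\Gamma$, for $0\le k\le1/(4\eta)$,
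$$|z|\ge1/T,\qquad|k+z|\ge c(k+|z|),\qquad|1+\eta z|^t\le Ce^{-cT|z|}.$$
The residue theorem gives
$$f_t-g_t=\frac1{2\pi i}\oint_\Gamma(1+\eta z)^t\,(f^z-g^z)\,\frac{dz}z.$$
Since $(1-(1-\eta k)^t)/k\asymp(k+1/T)^{-1}$, we have $\|f^z\|_\Theta\le C\|f_t\|_\Theta$ on $\Gamma$. Also $\ell_{|z|}\le\ell\,(T|z|)^{1/(2m)}$ there. Integrating (19) proves (3). ∎

## Appendix D. Proof of Lemma 12

Put $Z=\sqrt{\det\Sigma_J}$, and assume $Z>0$. The kernels $\kappa_0(\rho_l)-\frac12$ are positive semidefinite, so
$$\Theta\succeq2^{2-L}\,\Theta_1\circ\kappa_0(\rho), \tag{20}$$
where $\circ$ is the entrywise product. If $u$ is a centered Gaussian process with covariance $\Theta_1$, then $\kappa_0(\rho(x,y))=2\,\mathbb P(u(x)>0,\ u(y)>0)$.

Let $x_*$ be the midpoint of $J$, and put $p=|\Sigma_J^{1/2}\tilde x_*|$. Let $(q_0(x),q_1(x))$ be the coordinates of $\Sigma_J^{1/2}\tilde x$ in an orthonormal basis whose first vector is $\Sigma_J^{1/2}\tilde x_*/p$. On $J$ we can write
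$$u(x)=\xi_0q_0(x)+\xi_1q_1(x)+u_0(x),$$
where $\xi_0,\xi_1$ are standard Gaussians, $u_0$ is a Gaussian process, and all three are independent.

On the middle half of $J$, an affine function that is nonnegative on $J$ lies between $1/2$ and $3/2$ times its value at $x_*$. At the given points $z_1<z_2<\cdots$, we therefore have
$$p/2\le q_0(z_i)\le3p/2,\qquad|q_1(z_i)|\le3p/2,\qquad s(z_i)\ge p/2.$$
The ratios $r_i=q_1(z_i)/q_0(z_i)$ satisfy $|r_i|\le3$ and
$$|r_i-r_j|=\frac{Z|z_i-z_j|}{q_0(z_i)q_0(z_j)}\ge\beta|i-j|,\qquad\beta:=\frac{Z\Delta}{3p^2}.$$
In particular, $\beta\le6$.

We have $u(z_i)>0$ exactly when $\xi_0>t_i$, where $t_i=-\xi_1r_i-u_0(z_i)/q_0(z_i)$. Put $\epsilon=\beta/(8\log N)\le1$. Call $i$ *isolated* if $|t_i|\le4$ and $|t_i-t_j|>\epsilon$ for all $j\ne i$.

The variance of $u_0(z_i)$ is at most $s(z_i)^2$. So $|u_0(z_i)|\le q_0(z_i)$ with probability at least $cp/s(z_i)$. Given $u_0$, the values of $\xi_1$ for which some $|t_i-t_j|\le\epsilon$ form a set of Lebesgue measure at most
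$$\sum_{j\ne i}\frac{2\epsilon}{\beta|i-j|}\le1.$$
With probability at least $c$, the variable $\xi_1$ lies in $[-1,1]$ and outside this set. Hence $i$ is isolated with probability at least $cp/s(z_i)$.

For any coefficients $b_i$, the function $\xi_0\mapsto\sum_ib_i\mathbf 1\{\xi_0>t_i\}$ jumps by $b_i$ at an isolated $t_i$. It is constant on the two adjacent intervals of length $\epsilon/2$. These intervals are disjoint for different isolated indices, and they lie in $[-5,5]$. Integrating first over $\xi_0$ gives
$$\mathbb E\Big(\sum_ib_i\mathbf 1\{u(z_i)>0\}\Big)^2\ge c\,\epsilon\sum_i\frac{p\,b_i^2}{s(z_i)}.$$
Thus $\kappa_0(\rho)\succeq c\epsilon p\operatorname{diag}(1/s(z_i))$. By (20) and the Schur product theorem, the Gram matrix of $\Theta$ is at least
$$c_L\,\epsilon p\operatorname{diag}(s(z_i))\succeq\tfrac12c_L\,\epsilon p^2I=c_L'\frac{Z\Delta}{\log N}\,I.\qquad∎$$
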